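# The Oracle Cost of Uncoordinated Step-sizes in Distributed Stochastic Optimization over Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many additional samples gradient tracking needs when the agents choose their own fixed step-sizes and the network is random. We consider strongly convex problems, variable sample-sizes and i.i.d. doubly stochastic weights. The best achievable oracle complexity is asymptotically $1+\chi$ times the centralized one, where $\chi$ is an explicit quadratic form in the relative step-sizes. It vanishes if the step-sizes agree or the network is fixed, but it can exceed the number of agents otherwise. The lower bound holds for every step-size magnitude, every adaptive sample-size rule and every linear averaging of the iterates. Under link failures, $\chi$ is an electrical energy. For randomly assigned step-sizes on a torus, the speedup is therefore bounded in dimension one, of order $n/\log n$ in dimension two, and linear in higher dimensions. Finally, a local moving average of the sampled gradients makes the loss arbitrarily small without any new message.

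## I. Introduction

Networks of sensors, robots and computing nodes often have to minimize a sum of private cost functions without a coordinator. Gradient tracking [2], [3] solves this problem exactly with fixed step-sizes, by moving each agent along a running estimate of the average gradient. One of its attractions is that the step-sizes may be *uncoordinated*, that is, chosen separately by the agents [3]–[5].

When only sampled gradients are available, the main benefit of cooperation is *linear speedup*: each of $n$ agents needs $1/n$ of the samples that a single machine would need. With a common step-size, this is known for fixed graphs [6], [7] and for switching doubly stochastic weights [8]. Random weights are treated in [9]. In these results, the network affects only lower-order terms.

Variable sample-size schemes [10] combine fixed step-sizes with exact convergence. Lei, Yi, Chen and Hong [1] analyzed such a scheme with uncoordinated step-sizes over i.i.d. random networks. For strongly convex problems, they reached accuracy $\epsilon$ in $\mathcal O(\ln(1/\epsilon))$ rounds with $\mathcal O(\epsilon^{-2})$ samples, the same order as centralized stochastic gradient descent. Berahas, Bollapragada and Wang [11] obtained these orders with adaptive sampling and a common step-size. These bounds leave the following question open. *Do the agents pay for their lack of coordination in the leading term of the oracle complexity, and if so, how much?*

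We answer it as follows, with $\eta$ the strong convexity modulus and $\nu^2$ the variance of one sampled gradient.

- The algorithm of [1] needs at least $(1+\chi-o(1))\nu^2/(\eta\epsilon)^2$ samples, where $\chi$ is defined in (5). This holds already for estimating a scalar Gaussian mean (Theorem 1).
- Geometrically growing samples, small step-sizes and damped weights attain this constant on all smooth strongly convex problems, in $\mathcal O(\ln(1/\epsilon))$ rounds (Theorem 2 and Corollary 1).
- We compute $\chi$ for link failures and gossip, and give a lower bound that holds for every choice of weights (Theorems 3 and 4). On a ring, cooperation can be worse than working alone by a factor of order $n$.
- Filtering the sampled gradients locally brings the constant arbitrarily close to the centralized one (Corollary 2).

The closest work is that of Wang, He, Alghunaim and Yuan [12]. They showed that Push-Pull with a common step-size can lose linear speedup on periodic digraphs, and identified an effective node count for nonconvex stationarity. Earlier, Morral, Bianchi and Fort [13] showed that random weights which are not doubly stochastic inflate the asymptotic covariance of diffusion algorithms. Both effects disappear for doubly stochastic weights. The loss studied here occurs even for symmetric ones, and we determine its exact constant after optimizing over sample-size rules. Our correction of the average iterate uses the Poisson equation, a classical device [14] also used in [12]. Tracking a moving average of gradients is a known construction [15]; its effect on the leading term appears to be new. The dependence on the lattice dimension parallels that of the disagreement in noisy consensus [16], although here it concerns the network *average*.

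Section II states the problem and the algorithm. Section III gives the complexity bounds, and Section IV evaluates $\chi$. Section V contains examples and Section VI concludes. The longer proofs are in the Appendices.

*Notations.* Points of $\mathbb R^d$ are rows, and the variables of the $n\ge2$ agents are stacked in $n\times d$ matrices. For such a matrix, $\bar v=\mathbf 1^Tv/n$ and $\tilde v=v-\mathbf 1\bar v$. The Euclidean or Frobenius norm is $\|\cdot\|$, and $\|v\|_2=(\mathbb E\|v\|^2)^{1/2}$ is the root mean square. The $i$th unit vector is $e_i$, and $\dagger$ denotes the pseudoinverse.

## II. Problem Statement and Distributed Algorithm

### A. Problem formulation

The agents minimize $F=\frac1n\sum_i f_i$, where $f_i(x)=\mathbb E[h_i(x,\xi_i)]$. At time $k$, they mix information with a weight matrix $A(k)$. We write $A$ for a generic copy of $A(k)$, and $\bar A=\mathbb E[A]$.

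**Assumption 1.** The matrices $A(k)$ are i.i.d., nonnegative and doubly stochastic, with diagonal entries at least $\delta\in(0,1)$. The graph of $\bar A$ is strongly connected.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\eta$-strongly convex with minimizer $x^*$. We put $\kappa=L/\eta$.

**Assumption 3.** Each sampled gradient is unbiased, with variance at most $\nu^2$. The samples are independent of each other and of the network.

Write $A=\delta I+(1-\delta)P$, where $P$ is doubly stochastic and hence nonexpansive. Expanding the square gives

$$\|Av\|^2\le\|v\|^2-\tfrac{\delta}{1-\delta}\|v-Av\|^2, \tag{1}$$

and the same holds for $A^T$. Since $\bar A$ and $\bar A^T$ fix only constant vectors, there is a $\rho<1$ such that

$$\|Av\|_2\le\rho\|v\|,\qquad \|A^Tv\|_2\le\rho\|v\|\qquad\text{for all } v\perp\mathbf 1. \tag{2}$$

By Jensen's inequality, $I-\bar A$ and $I-\bar A^T$ have inverses on $\mathbf 1^\perp$ of norm at most $1/(1-\rho)$.

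**Remark 1.** The condition on the diagonal is not stated in [1]. It excludes permutation matrices, for which (2) fails. □

Let $G^*$ have rows $\nabla f_i(x^*)$, so that $\mathbf 1^TG^*=0$. Fix $\eta,L,\nu$ and $R>0$. Let $\mathcal P$ be the class of problems and deterministic initial points, in any dimension, that satisfy Assumptions 2 and 3 and

$$\|x(0)-\mathbf 1x^*\|+\|G^*\|/\eta\le R.$$

### B. Distributed algorithm with variable sample-sizes

Agent $i$ has a fixed step-size $\alpha_i>0$, and $\boldsymbol\alpha=\mathrm{diag}(\alpha_1,\dots,\alpha_n)$. At time $k$, it averages $N(k)\geq1$ fresh sampled gradients at $x_i(k)$ to obtain $g_i(k)$.

**Algorithm 1** (with parameter $\beta\in(0,1]$). Set $m(-1)=0$ and $y(0)=m(0)$. For $k\ge0$,

$$\begin{aligned}
m(k)&=(1-\beta)m(k-1)+\beta g(k),\\
x(k+1)&=A(k)x(k)-\boldsymbol\alpha y(k),\\
y(k+1)&=A(k)y(k)+m(k+1)-m(k).
\end{aligned}\tag{3}$$

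The case $\beta=1$ is the algorithm of [1]. The variable $m_i$ is never transmitted.

Let $\mathcal F_k$ be generated by the matrices and samples of times $0,\dots,k-1$. A *plan* consists of:

- a deterministic horizon $K$;
- a rule choosing $\mathcal F_k$-measurable sample-sizes $N(k)$;
- deterministic real numbers $\pi_0,\dots,\pi_K$ with sum one.

Its output is $\hat x=\sum_k\pi_k\bar x(k)$, and its oracle cost is $S=n\sum_{k<K}\mathbb E[N(k)]$. The plan is *$\epsilon$-accurate* if $\|\hat x-x^*\|_2\le\epsilon$ throughout $\mathcal P$. This includes the last iterate and Polyak–Ruppert averaging. By convexity, accuracy at every agent implies accuracy of the network average.

## III. Oracle Complexity for Strongly Convex Functions

### A. Preliminary lemmas

We separate the size of the step-sizes from their profile:

$$\bar\alpha=\frac1n\sum_i\alpha_i,\qquad \theta=\eta\bar\alpha,\qquad a_i=\frac{\alpha_i}{\bar\alpha}-1,\qquad d_\alpha=\frac{\|a\|}{\sqrt n}. \tag{4}$$

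The dispersion $d_\alpha$ is the one used in [1]. Note that $a\perp\mathbf 1$ and $\|a\|\le n$. Let $\psi\perp\mathbf 1$ solve $(I-\bar A^T)\psi=a$, and define

$$\zeta=(A-\bar A)^T\psi,\qquad \chi=\frac1n\,\mathbb E\|\zeta\|^2. \tag{5}$$

We write $\zeta(k)$ when $A=A(k)$. This vector has mean zero and is orthogonal to $\mathbf 1$.

**Lemma 1.** *Under Assumption 1:*

*(i) $\chi=0$ if the step-sizes are equal or the network is fixed.*

*(ii) $\chi$ is unchanged if all step-sizes are multiplied by one constant, or if $A$ is replaced by $A_\tau=(1-\tau)I+\tau A$ with $\tau\in(0,1]$.*

*(iii) $\chi\le\rho^2d_\alpha^2/(1-\rho^2)$.*

*Proof.* Part (i) is immediate. Rescaling the step-sizes preserves $a$. Passing to $A_\tau$ multiplies $A-\bar A$ by $\tau$ and divides $\psi$ by $\tau$. This proves (ii). Finally,

$$n\chi=\mathbb E\|A^T\psi\|^2-\|\bar A^T\psi\|^2\le\rho^2\|\psi\|^2-\|\psi-a\|^2, \tag{6}$$

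and maximizing the right side over $\psi$ gives (iii). ∎

Let $u(k)$ have rows $\nabla f_i(x_i(k))-\nabla f_i(x^*)$, and let $w(k)$ have rows $g_i(k)-\nabla f_i(x_i(k))$. Put $s(k)=y(k)-m(k)+G^*$. Then

$$s(0)=G^*,\qquad s(k+1)=s(k)+(A(k)-I)y(k). \tag{7}$$

In particular, $\mathbf 1^Ts(k)=0$ and $\bar y(k)=\bar m(k)$.

**Lemma 2.** *The $\mathcal F_k$-measurable sequence*

$$z(k)=\bar x(k)-\frac{\bar\alpha}{n}\psi^Ts(k)-\bar\alpha\frac{1-\beta}{\beta}\bar m(k-1)$$

*satisfies*

$$z(k+1)=z(k)-\bar\alpha\big(\bar u(k)+M(k)\big),\qquad M(k)=\bar w(k)+\frac1n\zeta(k)^Ty(k), \tag{8}$$

*and $\mathbb E[M(k)\mid\mathcal F_k]=0$.*

*Proof.* The increment of $\bar x$ is $-\bar\alpha\bar m(k)-\bar\alpha a^Ty(k)/n$. By (7), the increment of $\psi^Ts$ is $\zeta(k)^Ty(k)-a^Ty(k)$. Moreover,

$$\bar m(k)+\tfrac{1-\beta}{\beta}\big(\bar m(k)-\bar m(k-1)\big)=\bar u(k)+\bar w(k).$$

These three identities give (8). The last claim holds because $\zeta(k)$ is centered and independent of $\mathcal F_k$ and $y(k)$ jointly. ∎

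**Remark 2.** Equation (8) is a centralized gradient step with an additional noise. When $\beta=1$, the error $w(k)$ enters the tracker at time $k$ and is subtracted at time $k+1$. In between, $A(k)$ has moved part of it to other agents. The remainder $(A(k)-I)w(k)$ sums to zero, so it does not move $\bar x$ under a common step-size. Under unequal step-sizes, it moves $\bar x$ until it has been mixed away. On a fixed network, this displacement exactly equalizes the weights of the agents' samples. On a random network, it does so only on average. □

### B. Lower bound

**Theorem 1.** *Let Assumption 1 hold and $\beta=1$. There is a $C_0$, depending only on $n$ and $\rho$, with the following property. For all positive step-sizes, every $\epsilon$-accurate plan satisfies*

$$S\ \ge\ \frac{\nu^2}{\eta^2\epsilon^2}\Big(\sqrt{1+\chi}-C_0(1+\theta)\frac{\epsilon}{R}\Big)_+^2 \tag{9}$$

*on every scalar problem in $\mathcal P$ with $h_i(x,\xi)=\frac\eta2(x-\xi)^2$, $\xi_i\sim\mathcal N(\mu_i,\nu^2/\eta^2)$ and $\sum_i\mu_i=0$.*

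The proof is in Appendix A. The step-sizes need not be small, and the remainder vanishes as $\epsilon\to0$, uniformly over bounded $\theta$. For comparison, the pooled sample mean solves these problems with $\nu^2/(\eta\epsilon)^2$ samples, which is the Cramér–Rao value.

### C. Linear rate and matching complexity

Define $\chi_\beta=\chi/\delta$ for $\beta=1$, and $\chi_\beta=4\beta^2\chi/(1-\rho^2)$ for $\beta<1$.

**Theorem 2.** *Let Assumption 1 hold. There is a $C$, bounded by a fixed polynomial in $n,\kappa,1/\delta,1/\beta$ and $1/(1-\rho)$, with the following property. Let $\theta\le1/C$ and*

$$N(k)=\Big\lceil\Big(\frac{\theta\nu}{\eta R}\Big)^2(1-\theta)^{-k}\Big\rceil,\qquad B=1+\chi_\beta+C\sqrt\theta .$$

*Then, throughout $\mathcal P$ and for all $i$ and $k$,*

$$\mathbb E\|x_i(k)-x^*\|^2\le\frac{BR^2}{n\theta}(1-\theta)^k. \tag{10}$$

*Consequently, every agent has root-mean-square error at most $\epsilon$ after $K=\mathcal O(\ln(1/\epsilon))$ rounds, at cost*

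$$S\le B\,\frac{\nu^2}{\eta^2\epsilon^2}+nK. \tag{11}$$

The proof is in Appendix B. For pairwise averaging we have $\delta=1/2$, so (9) and (11) differ asymptotically by at most a factor of two when $\theta$ is small. Damping the weights closes this gap on every network.

**Corollary 1.** *Let Assumption 1 hold, fix the profile $a$, and let $\beta=1$. For the weights $A_\tau$ and the mean step-size $\bar\alpha$, let $S_{\tau,\bar\alpha}(\epsilon)$ be the infimum, over $\epsilon$-accurate plans, of the worst-case cost on $\mathcal P$. Then*

$$\inf_{\tau,\bar\alpha}\ \liminf_{\epsilon\to0}\epsilon^2S_{\tau,\bar\alpha}(\epsilon)=\inf_{\tau,\bar\alpha}\ \limsup_{\epsilon\to0}\epsilon^2S_{\tau,\bar\alpha}(\epsilon)=(1+\chi)\frac{\nu^2}{\eta^2}.$$

*Proof.* By Lemma 1(ii), all these algorithms have the same $\chi$, so Theorem 1 gives the lower bound. For $\tau<1$, the matrix $A_\tau$ satisfies Assumption 1 with $\delta=1-\tau$. Apply (11), and let first $\theta$ and then $\tau$ tend to zero. ∎

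Accordingly, we call $n/(1+\chi)$ the *speedup* of the algorithm of [1].

**Corollary 2.** *Let Assumption 1 hold and $\gamma>0$. Choose $\beta<1$ with $8\beta^2d_\alpha^2\le\gamma(1-\rho^2)^2$. For sufficiently small $\theta$, the plan of Theorem 2 uses $\mathcal O(\ln(1/\epsilon))$ rounds and at most*

$$(1+\gamma)\frac{\nu^2}{\eta^2\epsilon^2}+\mathcal O(n\ln(1/\epsilon))$$

*samples.*

*Proof.* Lemma 1(iii) gives $\chi_\beta\le\gamma/2$. Take $C\sqrt\theta\le\gamma/2$ in (11). ∎

**Remark 3.** Corollary 2 keeps the uncoordinated step-sizes and the messages of [1]. A small $\beta$ reduces the step-size range allowed by Theorem 2, and so increases its number of rounds by a factor independent of $\epsilon$. We have not optimized this range. □

## IV. Influence of the Network

Let $\mathcal G$ be a connected undirected graph on the agents, with edge set $\mathcal E$. For $e=\{i,j\}$, put $b_e=e_i-e_j$, and let $\mathcal L=\sum_eb_eb_e^T$ be the Laplacian. Define

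$$\mathcal R=\frac1n\,a^T\mathcal L^\dagger a.$$

If the edges are unit resistors and a current $a_i$ is injected at agent $i$, then $\mathcal R$ is the dissipated power per agent.

### A. Link failures

**Theorem 3.** *Let Assumption 1 hold. Suppose that at each time, the edges of $\mathcal G$ work independently with probability $p\in(0,1)$, and that only working edges carry weight.*

*(i) If a working edge $e$ has a fixed symmetric weight $c_e>0$, then*

$$\chi\ge\frac{2(1-p)}{p}\,\mathcal R,$$

*with equality when all $c_e$ are equal.*

*(ii) Suppose that $\mathcal G$ has maximum degree $\Delta$, that $A$ is symmetric, and that each working edge has weight at least $c>0$. The weights may depend on the whole set of working edges, as in the Metropolis rule. Then*

$$2c^2p(1-p)^{3\Delta-2}\,\mathcal R\ \le\ \chi\ \le\ \frac{2}{cp}\,\mathcal R.$$

The proof is in Appendix C. Let $R_{\rm av}$ be the effective resistance averaged over pairs of distinct agents. It equals $2\,\mathrm{tr}(\mathcal L^\dagger)/(n-1)$; see [17].

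**Corollary 3.** *In Theorem 3(i), let the weights be equal, and assign $n$ given step-sizes to the agents in uniformly random order. The mean of $\chi$ over the assignment is*

$$\frac{1-p}{p}\,d_\alpha^2\,R_{\rm av}.$$

*Proof.* By symmetry, the mean of $aa^T$ is $\frac{nd_\alpha^2}{n-1}(I-\mathbf 1\mathbf 1^T/n)$. Hence the mean of $\mathcal R$ is $d_\alpha^2R_{\rm av}/2$. ∎

### B. Arbitrary weights

The next bound depends only on which agents are connected at a given time. It therefore also covers directed or centrally optimized weights. Let $\mathcal C_i$ be the connected component of agent $i$ in the graph of $A$, with directions ignored. Let $\Pi$ be the orthogonal projection that averages over each component.

**Theorem 4.** *Under Assumption 1,*

$$\chi\ge\frac1n\,a^T(I-\mathbb E\Pi)^\dagger a-d_\alpha^2, \tag{12}$$

*with equality if $A=\Pi$. If all links of $A$ are edges of $\mathcal G$, then also*

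$$\chi\ge\frac{\mathcal R}{\max_i\mathbb E|\mathcal C_i|^2}-d_\alpha^2. \tag{13}$$

The proof is in Appendix C.

**Remark 4.** In pairwise gossip [18], one uniformly chosen edge averages its endpoints. Then $A=\Pi$ and $I-\bar A=\mathcal L/(2|\mathcal E|)$, so

$$\chi=2|\mathcal E|\,\mathcal R-d_\alpha^2,$$

and no other weights on the chosen edge do better. On a ring with link failures, the components have geometric tails. Thus (13) shows that, for fixed $p$ and $d_\alpha$, no weight design can reduce $1+\chi$ below a constant multiple of $\mathcal R$, uniformly in $n$. □

## V. Examples

All values in this section are evaluations of the formulas above.

### A. Growing networks

For pairwise gossip on the complete graph, $\mathcal R=d_\alpha^2/n$. Hence $\chi=(n-2)d_\alpha^2$, and the speedup is

$$\frac{n}{1+(n-2)d_\alpha^2}\ \longrightarrow\ \frac1{d_\alpha^2}\qquad(n\to\infty).$$

With a dispersion of 10%, arbitrarily many agents are worth at most 100.

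Next consider link failures on the $D$-dimensional torus, with equal or Metropolis weights. Fix $D$, $p\in(0,1)$ and $d_\alpha\in(0,1/\sqrt2)$. The nonzero eigenvalues of $\mathcal L$ are comparable to $\|\xi\|^2n^{-2/D}$, where $\xi\in\mathbb Z^D\setminus\{0\}$ ranges over a centered cube of side $n^{1/D}$. Summing their reciprocals shows that $R_{\rm av}$ has order $n$, $\log n$ or $1$ for $D=1$, $D=2$ or $D\ge3$. The largest value of $\mathcal R$ has order $d_\alpha^2n^{2/D}$ and is attained by a cosine profile. Theorem 3 gives the following speedups, with $\chi$ averaged over the assignment in the middle column.

| Torus | Random assignment | Worst profile |
|---|---|---|
| $D=1$ | $\Theta(1)$ | $\Theta(1/n)$ |
| $D=2$ | $\Theta(n/\log n)$ | $\Theta(1)$ |
| $D\ge3$ | $\Theta(n)$ | $\Theta(n^{1-2/D})$ |

### B. Distributed parameter estimation

Let $n=200$ sensors estimate a mean, and let half of them use twice the step-size of the others, so that $d_\alpha=1/3$. On a ring, alternating the two values gives $\mathcal R=d_\alpha^2/4$. If they occupy two arcs, the edge currents are $jd_\alpha$ with $|j|\le n/4$. The two extreme values occur once and the others twice, so $\mathcal R=d_\alpha^2(n^2+8)/48$. The ring entries below use equal edge weights.

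| Network and profile | $1+\chi$ | Speedup |
|---|---|---|
| Any fixed connected network | 1 | 200 |
| Ring, $p=0.9$, alternating | 1.006 | 198.8 |
| Ring, $p=0.9$, two arcs | 21.6 | 9.3 |
| Ring, $p=0.5$, two arcs | 186.2 | 1.07 |
| Complete graph, pairwise gossip | 23 | 8.7 |

The second and third rows have the same $\rho$ and $d_\alpha$. The cost is therefore not determined by the connectivity and dispersion parameters used in [1].

## VI. Conclusions

Uncoordinated step-sizes and random doubly stochastic networks are each harmless to the leading oracle complexity of gradient tracking. Together they multiply it by $1+\chi$. Rescaling the step-sizes, adapting the sample-sizes and averaging the iterates cannot remove this factor, whereas filtering the gradients before they enter the tracker can. Networks that are correlated in time, and the fewest rounds compatible with the centralized constant, remain to be studied.

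## Appendix A. Proof of Theorem 1

In Appendices A and B, we replace $(f_i,\alpha_i,\nu)$ by $(f_i/\eta,\eta\alpha_i,\nu/\eta)$ and translate the origin. Thus $\eta=1$, $\bar\alpha=\theta$ and $x^*=0$.

Let $\mathcal A$ be generated by the whole network sequence. Given $\mathcal A$ and $\mathcal F_t$, the errors $w_i(t)$ are independent and centered, with variance at most $\nu^2/N(t)$. Hence, for bounded $\mathcal A$-measurable vectors $c(t)\in\mathbb R^n$,

$$\mathbb E\Big\|\sum_tc(t)^Tw(t)\Big\|^2\le\nu^2\sum_t\mathbb E\frac{\|c(t)\|^2}{N(t)}. \tag{14}$$

For the Gaussian problems of Theorem 1, equality holds. The sum on the left is also orthogonal to every bounded $\mathcal A$-measurable variable.

*Step 1: The bias.* For these problems, $u=x$ and $y=x+s+w$. By (3) and (7), the state $\omega=(x,s)\in\mathbb R^n\times\mathbf 1^\perp$ satisfies

$$\omega(k+1)=T_{A(k)}\,\omega(k)+H_{A(k)}\,w(k),$$

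where

$$T_A(x,s)=\big(Ax-\boldsymbol\alpha(x+s),\ s+(A-I)(x+s)\big),\qquad H_Aw=\big(-\boldsymbol\alpha w,\ (A-I)w\big).$$

Put $\bar T=\mathbb E[T_A]=T_{\bar A}$, $\ell(x,s)=\bar x$ and $\lambda=\sum_k\pi_k\,\ell\bar T^k$. By independence, $\mathbb E\hat x=\lambda\omega(0)$. Every state with $\|x\|+\|s\|\le R$ is the initial state of a problem in $\mathcal P$, obtained by taking $\mu=-s$. Accuracy and linearity therefore give

$$|\lambda(x,s)|\le\frac\epsilon R\big(\|x\|+\|s\|\big)\qquad\text{on }\mathbb R^n\times\mathbf 1^\perp. \tag{15}$$

*Step 2: The variance.* The output is an $\mathcal A$-measurable term plus $\sum_{t<K}W(t)^Tw(t)$, where

$$W_i(t)=\sum_{k>t}\pi_k\,\ell\,T_{A(k-1)}\cdots T_{A(t+1)}H_{A(t)}e_i.$$

The vector $W(t)$ is independent of $\mathcal F_t$, and hence of $N(t)$. By equality in (14) and Jensen's inequality,

$$\epsilon^2\ge\nu^2\sum_{t<K}\frac{\|W(t)\|_2^2}{\mathbb E N(t)}.$$

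The Cauchy–Schwarz inequality then yields

$$\sqrt S\ge\frac{\nu\sqrt n}{\epsilon}\sum_{t<K}\|W(t)\|_2. \tag{16}$$

For one generic matrix $A$, define

$$U_i(t)=\sum_{k>t}\pi_k\,\ell\bar T^{k-1-t}H_Ae_i.$$

The vector $U(t)$ has the same law as $\mathbb E[W(t)\mid A(t)]$. All the $U(t)$ are functions of the *same* $A$, so Jensen's and Minkowski's inequalities give

$$\sum_t\|W(t)\|_2\ge\sum_t\|U(t)\|_2\ge\Big\|\sum_tU(t)\Big\|_2. \tag{17}$$

*Step 3: Summing the response.* We solve $(I-\bar T)\omega'=H_Ae_i$ explicitly. Let $r_0\perp\mathbf 1$ satisfy $(I-\bar A)r_0=(A-\bar A)e_i$. Then

$$a^Tr_0=\psi^T(I-\bar A)r_0=\zeta_i.$$

Thus $r=r_0-\zeta_i\mathbf 1/n$ satisfies $\mathbf 1^T\boldsymbol\alpha r=\theta(\mathbf 1+a)^Tr=0$. We can therefore choose $x'$ with

$$(I-\bar A)x'=-\boldsymbol\alpha r,\qquad \bar x'=-\frac{1+\zeta_i}{n}.$$

Put $s'=r-e_i-x'$ and $\omega'=(x',s')$. Then $s'\perp\mathbf 1$, and

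$$(I-\bar T)\omega'=\big((I-\bar A)x'+\boldsymbol\alpha(r-e_i),\ (I-\bar A)(r-e_i)\big)=H_Ae_i.$$

Since $\max_j\alpha_j\le n\theta$ and $\|\psi\|\le n/(1-\rho)$, the construction gives $\|x'\|+\|s'\|\le C_1(1+\theta)$, with $C_1$ depending only on $n$ and $\rho$.

The sum over $t$ now telescopes:

$$\sum_tU_i(t)=\sum_k\pi_k\,\ell(I-\bar T^k)\omega'=-\frac{1+\zeta_i}{n}-\lambda\omega'.$$

Use (15) and $\mathbb E\|\mathbf 1+\zeta\|^2=n(1+\chi)$ to obtain

$$\Big\|\sum_tU(t)\Big\|_2\ge\sqrt{\frac{1+\chi}{n}}-\sqrt n\,C_1(1+\theta)\frac\epsilon R.$$

Together with (16) and (17), this proves (9) with $C_0=nC_1$. ∎

## Appendix B. Proof of Theorem 2

Here $C$ denotes constants of the polynomial size stated in the theorem, which may change between lines. Put $q=\sqrt{1-\theta}$ and $\sigma=R/\theta$, so that $\nu^2/N(k)\le\sigma^2q^{2k}$. We take

$$\theta\le\min\{(1-\rho)/2,\ \beta/2,\ 1/\kappa\}.$$

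Then $q-\rho\ge(1-\rho)/2$ and $q-(1-\beta)\ge\beta/2$.

Fix $K$. For a random sequence $V$, write

$$[V]=\max_{0\le k\le K}q^{-k}\|V(k)\|_2,$$

and let $X=[x]<\infty$. If $0\le r<q$ and $\|V(k+1)\|_2\le r\|V(k)\|_2+bq^k$ for $k<K$, then summing a geometric series gives

$$[V]\le\|V(0)\|_2+\frac{b}{q-r}. \tag{18}$$

*Step 1: The agents stay close to $z$.* Split $m-G^*=m^w+m^u$. Here $m^w$ and $m^u$ follow the first recursion of (3) with inputs $w$ and $u$, starting from $m^w(-1)=0$ and $m^u(-1)=-G^*$. Split $y=y^w+y^u$ accordingly, with $y^w(0)=m^w(0)$ and $y^u(0)=m^u(0)+G^*$.

Since $[w]\le\sqrt n\sigma$ and $[u]\le\kappa X$, inequality (18) gives $[m^w]\le C\sigma$ and $[m^u]\le C(R+X)$. For either superscript, $\bar y^\bullet=\bar m^\bullet$. The matrix $A(k)$ is independent of $y^\bullet(k)$, so (2) gives

$$\|\tilde y^\bullet(k+1)\|_2\le\rho\|\tilde y^\bullet(k)\|_2+\|m^\bullet(k+1)\|_2+\|m^\bullet(k)\|_2.$$

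Using (18) and $R=\theta\sigma$, we obtain

$$[y^w]\le C\sigma,\qquad [y^u]\le C(\theta\sigma+X). \tag{19}$$

Similarly, $\|\tilde x(k+1)\|_2\le\rho\|\tilde x(k)\|_2+n\theta\|y(k)\|_2$. The definition of $z$ bounds $[z-\bar x]$ by $C\theta([y]+[m^w]+[m^u])$. Therefore

$$E:=\kappa\max_i[x_i-z]\le C\theta(\sigma+X). \tag{20}$$

*Step 2: The effective noise.* Fix $k$. Let $v_0=\zeta(k)$ and $v_j=A(k-j)^Tv_{j-1}$ for $1\le j\le k$. These vectors are $\mathcal A$-measurable and orthogonal to $\mathbf 1$. By (2), $\mathbb E\|v_j\|^2\le\rho^{2j}n\chi$. Unrolling the recursion for $y^w$ gives

$$\zeta(k)^Ty^w(k)=\sum_{j=0}^kv_j^T\big(m^w(k-j)-m^w(k-j-1)\big). \tag{21}$$

We claim that

$$\mathbb E\|\zeta(k)^Ty^w(k)\|^2\le\sigma^2q^{2k}(n\chi_\beta+C\theta). \tag{22}$$

If $\beta=1$, then (21) equals $\sum_{j=0}^k(v_j-v_{j-1})^Tw(k-j)$, with $v_{-1}=0$. Apply (1) to the transposes and telescope:

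$$\sum_{j=0}^k\|v_j-v_{j-1}\|^2\le\|v_0\|^2+\frac{1-\delta}{\delta}\|v_0\|^2=\frac{\|v_0\|^2}{\delta}.$$

In (14), the $j$th term carries the additional factor $q^{-2j}$. Its total effect is at most

$$4n\chi\sum_{j\ge1}(q^{-2j}-1)\rho^{2j-2}=\frac{4n\chi\,\theta}{(q^2-\rho^2)(1-\rho^2)}\le C\theta.$$

This proves (22) for $\beta=1$.

If $\beta<1$, put $w(t)=0$ for $t<0$. Then

$$m^w(t)-m^w(t-1)=\beta w(t)-\beta^2\sum_{l\ge1}(1-\beta)^{l-1}w(t-l).$$

For each $l\ge0$, inequality (14) gives

$$\Big\|\sum_jv_j^Tw(k-j-l)\Big\|_2\le\sigma q^{k-l}\sqrt{\frac{n\chi}{1-\rho^2/q^2}}.$$

By Minkowski's inequality,

$$\|\zeta(k)^Ty^w(k)\|_2\le\sigma q^k\Big(\beta+\frac{\beta^2}{q-1+\beta}\Big)\sqrt{\frac{n\chi}{1-\rho^2/q^2}}.$$

Since $1-q\le\theta$, squaring gives (22).

The vector $\zeta(k)$ is centered and independent of $(w(k),y^w(k))$. Hence $\bar w(k)$ and $\zeta(k)^Ty^w(k)$ are orthogonal. Also, $\mathbb E\|\bar w(k)\|^2\le\sigma^2q^{2k}/n$ and $\|\zeta(k)\|\le C$. Combining these facts with (19) and (22), we get

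$$[M]\le\sigma\sqrt{\frac{1+\chi_\beta}{n}}+C\theta\sigma+CX. \tag{23}$$

*Step 3: The rate.* Since $\theta\le2/(1+\kappa)$, a gradient step contracts [19, Sec. 2.1]:

$$\|z-\theta\nabla F(z)\|\le(1-\theta)\|z\|=q^2\|z\|.$$

Moreover, $\|\bar u(k)-\nabla F(z(k))\|_2\le Eq^k$. By Lemma 2, $M(k)$ is orthogonal to $z(k)-\theta\bar u(k)$. With $Z=[z]$, it follows for $k<K$ that

$$q^{-2k}\|z(k+1)\|_2^2\le(q^2Z+\theta E)^2+\theta^2[M]^2.$$

If the maximum defining $Z$ is attained at time zero, then $Z\le CR=C\theta\sigma$. Otherwise, the left side equals $q^2Z^2$ for some $k$. Subtracting $q^4Z^2$ and dividing by $q^2\theta$ gives

$$Z^2\le2EZ+\theta(E^2+[M]^2)/q^2,$$

and hence $Z\le2E+\sqrt\theta\,(E+[M])/q$. In both cases, (20) and (23) imply

$$\max_i[x_i]\le Z+E\le\sigma\sqrt{\frac{\theta(1+\chi_\beta)}{n}}+C\theta\sigma+C\sqrt\theta\,X. \tag{24}$$

Since $X\le\sqrt n\max_i[x_i]$, this yields $X\le C\sqrt\theta(\sigma+X)$. For $\theta\le1/C$, with $C$ large enough, we conclude that $X\le C\sqrt\theta\,\sigma$. Substitute this bound in (24) and square. Since $K$ was arbitrary and $\sigma=R/\theta$, we obtain (10).

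*Step 4: The complexity.* Let $K$ be the first time at which the right side of (10) is at most $\epsilon^2$. Then $K=\mathcal O(\ln(1/\epsilon))$. If $K=0$, there is no cost. Otherwise $(1-\theta)^{-(K-1)}<BR^2/(n\theta\epsilon^2)$, and

$$n\sum_{k<K}N(k)\le nK+\frac{n\theta^2\nu^2}{R^2}\cdot\frac{(1-\theta)^{-(K-1)}}{\theta}\le nK+\frac{B\nu^2}{\epsilon^2}.$$

Undoing the normalization gives (11). ∎

## Appendix C. Proofs of Section IV

Put $\phi=(I-A^T)\psi=a-\zeta$. Then

$$\mathbb E\phi=a,\qquad n\chi=\sum_i\mathrm{Var}(\phi_i)=\mathbb E\|\phi\|^2-\|a\|^2. \tag{25}$$

### A. Proof of Theorem 3

(i) Write $A=I-\sum_e\iota_ec_eb_eb_e^T$, where the $\iota_e$ are independent Bernoulli variables with mean $p$. Set $J_e=pc_eb_e^T\psi$. Then

$$\sum_eJ_eb_e=(I-\bar A)\psi=a,\qquad \zeta=-\sum_e\frac{\iota_e-p}{p}J_eb_e.$$

Independence and $\|b_e\|^2=2$ give

$$n\chi=\frac{2(1-p)}{p}\sum_eJ_e^2.$$

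With $v=\mathcal L^\dagger a$, we have

$$n\mathcal R=a^Tv=\sum_eJ_e\,b_e^Tv\le\Big(\sum_eJ_e^2\Big)^{1/2}(n\mathcal R)^{1/2}.$$

Thus $\sum_eJ_e^2\ge n\mathcal R$, which is Thomson's principle. If all $c_e$ are equal, then $J_e=b_e^Tv$, and equality holds.

(ii) We have $cp\,\mathcal L\preceq I-\bar A\preceq\mathcal L$. Hence $\psi^Ta=a^T(I-\bar A)^\dagger a$ lies between $n\mathcal R$ and $n\mathcal R/(cp)$. By (6), $n\chi\le2\psi^Ta$, which gives the upper bound.

For the lower bound, note that $\phi_i=0$ whenever agent $i$ is isolated. This event has probability at least $(1-p)^\Delta$. The Cauchy–Schwarz inequality gives $(\mathbb E\phi_i)^2\le\mathbb P(\phi_i\ne0)\,\mathbb E\phi_i^2$, so

$$\mathrm{Var}(\phi_i)\ge(1-p)^\Delta\,\mathbb E\phi_i^2.$$

With probability at least $p(1-p)^{2\Delta-2}$, the edge $e=\{i,j\}$ works and all adjacent edges fail. On this event, $\phi_i^2+\phi_j^2\ge2c^2(b_e^T\psi)^2$. Such edges have disjoint endpoints, so

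$$\mathbb E\|\phi\|^2\ge2c^2p(1-p)^{2\Delta-2}\,\psi^T\mathcal L\psi.$$

Finally, $\psi^T\mathcal L\psi\ge\psi^T(I-\bar A)\psi=\psi^Ta\ge n\mathcal R$. The lower bound follows from (25). ∎

### B. Proof of Theorem 4

The matrix $A$ fixes the indicator vector of each component, so $\Pi\phi=0$. For any deterministic $v$,

$$a^Tv=\mathbb E\big[\phi^T(I-\Pi)v\big]\le\|\phi\|_2\,\big(v^T(I-\mathbb E\Pi)v\big)^{1/2}. \tag{26}$$

A vector in the kernel of $I-\mathbb E\Pi$ is almost surely fixed by $\Pi$, hence by $A$, and so it is constant. Taking $v=(I-\mathbb E\Pi)^\dagger a$ in (26) and using (25) proves (12). If $A=\Pi$, then

$$\mathbb E\|\phi\|^2=\psi^T(I-\bar A)\psi=a^T(I-\mathbb E\Pi)^\dagger a,$$

so equality holds.

For (13), consider a component $\mathcal C$. Join a maximum and a minimum of $v$ on $\mathcal C$ by a path within $\mathcal C$. The Cauchy–Schwarz inequality along this path gives

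$$\sum_{i\in\mathcal C}\big(v_i-(\Pi v)_i\big)^2\le|\mathcal C|\Big(\max_{\mathcal C}v-\min_{\mathcal C}v\Big)^2\le|\mathcal C|^2\sum_{e\in\mathcal E,\ e\subset\mathcal C}(b_e^Tv)^2.$$

Summing over the components and taking expectations, we obtain

$$v^T(I-\mathbb E\Pi)v\le\max_i\mathbb E|\mathcal C_i|^2\cdot v^T\mathcal Lv.$$

Take $v=\mathcal L^\dagger a$ in (26) and use (25). ∎
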